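# How Fast Can the Latent Noise Vanish? A Sharp Threshold for Stochastic Interpolant ODEs to Define a Transport Map

Claude

*Autonomous unpublished manuscript*

## Abstract

ODE samplers for stochastic interpolants are analyzed from a start time $t_0>0$, because the latent scale $\gamma(t)$ vanishes at $t=0$. We ask whether the output assigned to a given input has a limit as $t_0\to0$. The answer depends on how fast $\gamma$ vanishes. Consider a regular latent scale in dimension $d\ge2$, sources of finite entropy, and couplings whose initial velocity carries finite information about the source sample. The ODE defines a transport map for all of them if and only if $\int_0\gamma(t)^2t^{-3}\,dt=\infty$. For arbitrary couplings, $\gamma(t)\gg t/\sqrt{\log(1/t)}$ suffices. Above the threshold, consistent Euler and Heun samplers converge to the map. Below it, there is a coupling with a smooth source for which their output distributions converge in total variation, while their outputs do not converge in probability along any subsequence.

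## 1 Introduction

A stochastic interpolant (Albergo et al., 2023) joins two distributions $\rho_0$ and $\rho_1$ by random paths and adds Gaussian noise of size $\gamma(t)$. Averaging the velocities of these paths gives an ODE with the same marginals $\rho(t)$. The noise makes the velocity field smooth for $0<t<1$. It is switched off at the endpoints, and the rate at which this happens is a design choice.

Liu et al. (2025) bound the total variation (TV) error of the forward Euler method and Heun's method for this ODE, with a general $\gamma$. Their bounds blow up at the endpoints, so they start at a time $t_0>0$ at which $\rho(t_0)$ is close to $\rho_0$. This is enough to control the distribution of the output. In a data-to-data task, however, the input is a particular sample to be translated, and its translation should not depend on an arbitrary small cutoff. This suggests the following question:

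> **For which latent scales does the output of the ODE sampler, for a given input, converge as the start time tends to zero?**

Closeness of the marginals does not answer it, since the flow can amplify displacements that are too small to change them. Grönwall's inequality does not answer it either: the Lipschitz bound of Liu et al. (2025) for bounded data grows like $\gamma(t)^{-4}$. We show that the stretching of the flow is controlled by the information that the velocity of a training path carries about its starting point. We then construct a coupling that uses a bounded amount of this information to separate trajectories at every scale.

**Contributions.**

- **A sufficient condition.** The ODE defines a transport map for every coupling if $\gamma(t)\sqrt{\log(1/t)}/t\to\infty$. For couplings of finite information, $\int_0\gamma^2t^{-3}dt=\infty$ is enough (Theorem 3). We assume no differentiability of the densities or of the coupling.
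- **Pathwise convergence of samplers.** Under either condition, consistent samplers converge to the map. For $\gamma(t)\gtrsim t$, the accumulated local error is amplified by only a subpolynomial factor (Theorem 4).
- **A matching counterexample.** If the integral converges, the conclusion fails for the linear interpolant and a coupling of finite information (Theorem 5).

## 2 Related Works

### 2.1 Endpoint Behavior of Generative ODEs

Wan et al. (2025) and Liu and Zuazua (2025) prove that noise-to-data trajectories converge when they reach the data. We consider trajectories that leave the data, and ask whether their starting point determines them. Cont (2026a, 2026b) shows that a probability flow ODE can lack a regular Lagrangian flow from time zero when the data density vanishes on a region or the data lie on a manifold. Our obstruction occurs where the source density is constant and positive, and it is caused by the coupling.

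Stéphanovitch (2026) proves Lipschitz estimates and Euler rates for a Gaussian source under regularity assumptions on the target. Hertrich et al. (2025) discuss couplings whose ODE is ill posed without latent noise. To our knowledge, the rate at which the noise may vanish has not been determined before.

### 2.2 ODEs with Rough Vector Fields

Our uniqueness proof uses the logarithmic functional and maximal functions of Crippa and De Lellis (2008). It also uses the observation of Nagumo (1926) that uniqueness can survive a logarithmically divergent amount of stretching. The new step is the information bound on the stretching.

Depauw (2003) and Elgindi and Liss (2024) construct non-uniqueness by mixing at infinitely many scales. Randomness that persists in such a limit is called spontaneous stochasticity (Bernard et al., 1998). We use the randomly shifted shears of Pierrehumbert (1994), and negative moments of the separation as in Blumenthal et al. (2023). Our vector field cannot be chosen freely, since it must be the mean velocity of a positive measure on straight paths. We generate its shears by the phase refocusing familiar from plasma echoes (Gould et al., 1967).

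## 3 Background on Stochastic Interpolants

Let $(x_0,x_1)\sim\nu$ have marginals $\rho_0,\rho_1$ on $\mathbb R^d$, and let $z\sim\mathcal N(0,I_d)$ be independent. Set
$$x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad b(t,x)=\mathbb E[\partial_tI+\dot\gamma z\mid x_t=x],$$
where $I(0,x_0,x_1)=x_0$ and $I(1,x_0,x_1)=x_1$. The law of $x_t$ is $\rho(t)$, and $V=\partial_tI(0,x_0,x_1)$ is the initial velocity. We write $\mathsf h$ for differential entropy and $\mathsf{MI}$ for mutual information.

**Assumption 1.** Both marginals have finite second moments, and $\rho_0$ has a density with finite entropy. The function $I$ is $C^2$ in $t$, and $\|\partial_t^pI\|\le C_I\|x_0-x_1\|$ for $p=1,2$.

The condition on $I$ is that of Liu et al. (2025). The entropy condition holds whenever the density of $\rho_0$ is bounded. We put $R=C_I(\mathbb E\|x_0-x_1\|^2)^{1/2}$.

**Assumption 2.** The function $\gamma$ is positive and $C^1$ on $(0,1)$, with $\gamma(0)=0$. The ratio $\gamma(t)/t$ is monotone near $0$, and $t\dot\gamma(t)/\gamma(t)\to\alpha\in(0,\infty)$ as $t\to0$.

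This excludes oscillating scales and implies $\gamma(t)=t^{\alpha+o(1)}$.

For $0<t<1$, the density $\rho(t,\cdot)$ is positive, $b$ is locally Lipschitz in $x$, and $\partial_t\rho+\nabla\cdot(\rho b)=0$. Moreover,
$$\int_0^\delta\mathbb E\|b(t,x_t)\|\,dt\le\omega(\delta):=\int_0^\delta\big(R+\sqrt d\,|\dot\gamma|\big)\,dt .$$
Under these conditions, the flow $\Phi_{s,t}$ of $\dot X=b(t,X)$ is defined almost everywhere and carries $\rho(s)$ to $\rho(t)$ for $s,t\in(0,1)$ (Ambrosio et al., 2008, Proposition 8.1.8).

Draw $X_{1/2}\sim\rho(1/2)$ and set $X_t=\Phi_{1/2,t}(X_{1/2})$. Since $\omega(\delta)$ is finite, $X_0=\lim_{t\to0}X_t$ exists almost surely and has law $\rho_0$. We call $X$ a *marginal solution*. Any random solution of the ODE with marginals $\rho(t)$ has this law.

We say that the ODE **defines a transport map** if $X_t=\mathcal T_t(X_0)$ almost surely for a measurable $\mathcal T_t$. This holds for one $t\in(0,1)$ exactly when it holds for all of them.

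**Samplers.** Fix a stopping time $\bar t\in(0,1)$. A *run* consists of a schedule $0<t_0<\dots<t_N=\bar t$, an initial value $\hat X_{t_0}$ coupled with $x_0\sim\rho_0$, and deterministic updates $\hat X_{t_{k+1}}=F_k(\hat X_{t_k})$. The updates may be Euler or Heun steps for a learned velocity. Define
$$\begin{aligned}
\mathcal E&=\mathrm{TV}\big(\mathrm{Law}(\hat X_{t_0}),\rho(t_0)\big)+\sum_k\mathrm{TV}\big((F_k)_\#\rho(t_k),\rho(t_{k+1})\big),\\
\mathcal D&=\mathbb E\|\hat X_{t_0}-x_0\|+\sum_k\mathbb E\|F_k(X_{t_k})-X_{t_{k+1}}\|.
\end{aligned}$$
The TV error of the output is at most $\mathcal E$. The one-step estimates in the proofs of Theorems 5 and 7 of Liu et al. (2025) control both sums for the two methods. A sequence of runs is *consistent* if $t_0$, $\mathcal E$ and $\mathcal D$ tend to zero.

## 4 Main Results for Slowly Vanishing Noise

**Theorem 3.** *Under Assumptions 1 and 2, the ODE defines a transport map in each of the following cases:*

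*(a)* $\ \gamma(t)\sqrt{\log(1/t)}/t\to\infty$ *as* $t\to0$;

*(b)* $\ \mathsf{MI}(x_0;V)<\infty$ *and* $\displaystyle\int_0^{1/2}\frac{\gamma(t)^2}{t^3}\,dt=\infty$.

Case (a) allows paired data in which $x_1$ is an arbitrary measurable function of $x_0$. We call the couplings in case (b) *couplings of finite information*. For the linear interpolant $I=(1-t)x_0+tx_1$, they include every joint density of finite entropy, because $\mathsf{MI}(x_0;V)=\mathsf h(x_1-x_0)-\mathsf h(x_1\mid x_0)$.

**Theorem 4.** *In either case of Theorem 3, every consistent sequence of runs satisfies $\hat X_{t_N}\to\mathcal T_{\bar t}(x_0)$ in probability.*

*If $\liminf_{t\to0}\gamma(t)/t>0$, there are also constants $c,C>0$ with the following property. Take any run with $t_0\le c$ and $\varepsilon:=\mathcal D+\gamma(t_0)\le c$, and any $p\in(0,1)$. With probability at least $1-\mathcal E-p$,*
$$\|\hat X_{t_N}-\mathcal T_{\bar t}(x_0)\|\le\varepsilon\exp\Big(\frac Cp\sqrt{\log(1/\varepsilon)}\Big).$$

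For fixed $p$, the bound is $\varepsilon^{1-o(1)}$. The constants depend on $d$, $\bar t$ and the interpolant, and we do not track them. They do not depend on the run or on a Lipschitz constant of the velocity.

### 4.1 Specific Latent Scales

**The scales $\sqrt{at(1-t)}$ and $t(1-t)$.** Both satisfy case (a) and the additional condition of Theorem 4. For the first, the input itself can serve as the initial value. Comparing Gaussians with means $I(t_0,x_0,x_1)$ and $x_0$ gives
$$\mathrm{TV}(\rho(t_0),\rho_0)\le\frac{Rt_0}{\gamma(t_0)}+\mathrm{TV}\big(\rho_0*\mathcal N(0,\gamma(t_0)^2I_d),\rho_0\big)\to0 .$$

**The scales $t\log^{-\beta}(1/t)$ near zero.** Case (a) covers $\beta<1/2$ and case (b) covers $\beta\le1/2$. Section 5 shows that the conclusion fails for every $\beta>1/2$.

### 4.2 Proof Sketch of Theorems 3 and 4

Two solutions with the same starting point are within $\delta^{c}$ of each other at time $\delta$, in expectation. To separate, they need logarithmic stretching of order $\log(1/\delta)$ after that time.

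We move part of the latent noise into the velocity of the training path and condition on the resulting noisy velocity $U$. Given $U$, the variable $x_t$ is a translate of $x_0$ plus Gaussian noise. Its conditional Fisher information bounds the mean stretching rate. De Bruijn's identity then bounds the sum of these informations over all scales in terms of $\mathsf{MI}(x_0;U)$.

When $\gamma(t)\le t$, the stretching during the $j$-th dyadic time interval is therefore at most $q_j/g_j$, where $g_j=2^j\gamma(2^{-j})$ and $\sum q_j^2$ is bounded by the information. Stretching of order one in every interval would require $\sum g_j^2<\infty$. Hardy's inequality makes this precise.

## 5 Main Results for Rapidly Vanishing Noise

**Theorem 5.** *Let $d\ge2$. Suppose that $\gamma$ satisfies Assumption 2 and $\int_0^{1/2}\gamma^2t^{-3}dt<\infty$. For the linear interpolant, there is a coupling with the following properties.*

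1. *The density $\rho_0$ is $C^\infty$ and compactly supported, and $\rho_1$ has a bounded density. The displacement $V=x_1-x_0$ has moments of all orders and $\mathsf{MI}(x_0;V)\le\log\frac32$. Also $\mathrm{TV}(\rho(t),\rho_0)\to0$ as $t\to0$.*
2. *The ODE does not define a transport map.*
3. *There is no consistent sequence of runs with $\hat X_{t_0}=x_0$ whose outputs converge in probability.*

The theorem applies to $\gamma(t)=\sin^2(\pi t)$, one of the scales proposed by Albergo et al. (2023). It also applies to the exact flow $\Phi_{t_0,\bar t}(x_0)$, so better training or a better integrator does not remove the failure. Combining Theorems 3 and 5 gives an exact test.

**Corollary 6.** *Let $d\ge2$ and let $\gamma$ satisfy Assumption 2. The ODE defines a transport map for all interpolants and couplings of finite information satisfying Assumption 1 if and only if*
$$\int_0^{1/2}\frac{\gamma(t)^2}{t^3}\,dt=\infty .$$

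The restriction on $d$ is needed, since in one dimension the flow preserves quantiles.

### 5.1 Proof Sketch of Theorem 5

Each training path moves horizontally or vertically at a random speed. We modulate the speed distribution by a sum of plane waves in $x_0$. The $j$-th wave has wavelength about $\gamma(2^{-j})$. It cancels on averaging over speeds, except at times between $2^{-j}$ and $2^{1-j}$. During that interval it produces a shear.

An amplitude $Ag_j$ gives a shear of strength proportional to $A$. If $\sum g_j^2<\infty$, the waves can be cut off on a small set so that the coupling remains positive. For large $A$ and random phases, the alternating shears carry a separation of one wavelength at any scale to a separation comparable with the largest wavelength.

## 6 Conclusions

Discarding a short initial interval can be harmless for the output distribution while leaving the translation of an individual input undetermined. The critical latent scale is $t/\sqrt{\log(1/t)}$, up to iterated logarithms, and for couplings of finite information the criterion is an exact integral test. For couplings of infinite information, we have not decided the scales that pass this test but fail condition (a). These include $\gamma(t)=t/\sqrt{\log(1/t)}$ itself.

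# Appendices

## A Technical Lemmas

Assumptions 1 and 2 hold throughout. Define
$$\lambda(t)=\sup\mathbb E\,\frac{\|b(t,Y)-b(t,Y')\|}{\|Y-Y'\|},\qquad\Lambda(\delta)=\int_\delta^{\bar t}\lambda(t)\,dt .$$
The supremum is over all couplings with $Y,Y'\sim\rho(t)$, and $0/0=0$. Transporting a coupling by the flow and applying Fatou's lemma shows that $\lambda$ is lower semicontinuous, hence measurable.

The bound $\lambda(t)$ also applies to the expectation over an event on which the laws of $Y$ and $Y'$ are at most $\rho(t)$. Indeed, the two variables can be redefined off that event to form a coupling.

### A.1 Stretching and Fisher Information

**Lemma A.1.** *Let $x\sim\rho(t)$ have a positive $C^1$ conditional density $p(\cdot\mid W)$ given a random element $W$. Put $J=\mathbb E\|\nabla\log p(x\mid W)\|^2$. If $b(t,x)=\mathbb E[v(W)\mid x]$, then*
$$\lambda(t)\le C_d\sqrt{J\,\mathbb E\|v(W)\|^2}.$$

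*Proof.* Let $P$ be the law of $W$. Define
$$u(x)=\sqrt{p(x\mid\cdot)}\in L^2(P),\qquad G(x)=\|\nabla u(x)\|_{L^2(P)} .$$
Then $\|u(x)\|^2=\rho(t,x)$ and $\int G^2dx=J/4$.

Let $B$ be the closed ball with diameter $[x,y]$. A $C^1$ function $f$ with mean $f_B$ on $B$ satisfies
$$|f(x)-f_B|\le C_d\int_B\|x-w\|^{1-d}\|\nabla f(w)\|\,dw$$
(Gilbarg and Trudinger, 2001, Lemma 7.16), and the same holds at $y$. Apply this for each value of $W$, use Minkowski's inequality, and split the integrals into dyadic annuli. With $\mathcal M$ the Hardy–Littlewood maximal operator, this gives
$$\|u(x)-u(y)\|\le C_d\|x-y\|\big(\mathcal MG(x)+\mathcal MG(y)\big).$$
Put $\hat u=u/\|u\|$ and $a=\mathcal MG/\sqrt{\rho(t,\cdot)}$. Then
$$\|\hat u(x)-\hat u(y)\|\le\frac{2\|u(x)-u(y)\|}{\max(\|u(x)\|,\|u(y)\|)}\le C_d\|x-y\|\big(a(x)+a(y)\big).$$
The $L^2$ maximal inequality gives $\int a^2\rho(t,x)\,dx\le C_dJ$.

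By Bayes' formula, $b(t,x)=\int v\,\hat u(x)^2\,dP$ for almost every $x$. Let $m(x)^2=\mathbb E[\|v(W)\|^2\mid x]$. Factoring $\hat u(x)^2-\hat u(y)^2$ and using Cauchy–Schwarz gives
$$\frac{\|b(t,x)-b(t,y)\|}{\|x-y\|}\le C_d\big(a(x)+a(y)\big)\big(m(x)+m(y)\big)$$
for $x,y$ outside a null set. A second application of Cauchy–Schwarz finishes the proof. ∎

As a first application, write $z=(z_1+z_2)/\sqrt2$ with independent standard Gaussians. Take $W=(x_0,x_1,z_2)$ and $v=\partial_tI+\sqrt2\,\dot\gamma z_2$. Then $J=2d/\gamma^2$, so $\Lambda(\delta)<\infty$ for every $\delta>0$. The next lemma conditions on much less.

**Lemma A.2.** *Suppose $\alpha\le1$. There are constants $t_*\in(0,\bar t)$ and $C$ such that, for each $\sigma\in[0,1]$, some nonincreasing function $\mathcal J\ge0$ satisfies*
$$\lambda(t)\le C(1+\dot\gamma(t))\sqrt{\mathcal J(\gamma(t)/2)}\quad\text{whenever }t\le t_*\text{ and }\sigma t\le\gamma(t)/2,\tag{1}$$
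$$\int_0^1r\mathcal J(r)\,dr\le H_\sigma:=C+\min\Big\{\mathsf{MI}(x_0;V),\ \frac d2\log\Big(1+\frac{R^2}{d\sigma^2}\Big)\Big\}.\tag{2}$$
*For $\sigma=0$, the second entry of the minimum is omitted.*

*Proof.* Choose $t_*$ so that $\dot\gamma>0$, $\gamma\le1$ and $t^3/3\le\gamma^2/4$ on $(0,t_*]$. Take standard Gaussians $\zeta,z_1,z_2$ and a Brownian motion $B$, mutually independent and independent of $(x_0,x_1)$. Define the noisy velocity path
$$U_s=\partial_sI(s,x_0,x_1)+\sigma\zeta+B_s,\qquad0\le s\le1 .$$
Let $\mathcal J(r)$ be the mean Fisher information of the conditional law of $x_0+rz_1$ given $U$. It is nonincreasing because convolution decreases Fisher information.

Fix $t$ as in (1), and put $\varsigma^2=\frac34\gamma^2-\sigma^2t^2-t^3/3\ge\gamma^2/4$. Then
$$x:=x_0+\int_0^tU_s\,ds+\frac\gamma2z_1+\varsigma z_2=I(t,x_0,x_1)+\gamma z,$$
where $z$ is a standard Gaussian independent of $(x_0,x_1)$. Gaussian regression gives
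$$\mathbb E[\sigma\zeta+B_t\mid z]=\frac{\sigma^2t+t^2/2}{\gamma}z,\qquad\mathbb E[z_2\mid z]=\frac\varsigma\gamma z .$$
Hence $b(t,x)=\mathbb E[v\mid x]$ for
$$v=U_t+\frac{\gamma\dot\gamma-\sigma^2t-t^2/2}{\varsigma}\,z_2 .$$
The coefficient of $z_2$ is at most $2\dot\gamma+2$ in absolute value, so $\mathbb E\|v\|^2\le C(1+\dot\gamma)^2$. Given $W=(U,z_2)$, the variable $x$ is a translate of $x_0+\frac\gamma2z_1$. Lemma A.1 gives (1).

De Bruijn's identity (Stam, 1959), applied conditionally, states that $\frac d{dr}\mathsf h(x_0+rz_1\mid U)=r\mathcal J(r)$. Also
$$\mathsf h(x_0+rz_1\mid U)=\mathsf h(x_0+rz_1)-\mathsf{MI}(x_0+rz_1;U)\ge\mathsf h(x_0)-\mathsf{MI}(x_0;U).$$
The integral in (2) is therefore at most $\mathsf h(x_0+z_1)-\mathsf h(x_0)+\mathsf{MI}(x_0;U)$.

Given $(x_0,x_1,\zeta)$, the path $U-U_0$ is a Brownian motion with drift $\partial_s^2I$. By the Cameron–Martin formula, its mean relative entropy with respect to Wiener measure is at most $R^2/2$. The chain rule gives
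$$\mathsf{MI}(x_0;U)\le\mathsf{MI}(x_0;V+\sigma\zeta)+R^2/2 .$$
Data processing and the capacity bound for the Gaussian channel give the two entries of the minimum. ∎

### A.2 Total Stretching

**Lemma A.3.** *In either case of Theorem 3,*
$$\liminf_{\delta\to0}\frac{\Lambda(\delta)}{\log(1/\delta)}=0 .$$
*If $\liminf_{t\to0}\gamma(t)/t>0$, then $\Lambda(\delta)\le C\sqrt{\log(1/\delta)}$ for small $\delta$.*

*Proof.* Each hypothesis implies $\alpha\le1$. Let $n_1\ge\log(1/t_*)$, and let $g$ be a positive nonincreasing $C^1$ function on $[n_1,\infty)$ with $g(m)\le e^m\gamma(e^{-m})$. Fix $M>n_1$ and $\sigma\le\min(1,g(M)/2)$. Then (1) holds on $[e^{-M},e^{-n_1}]$.

Put $r(m)=e^{-m}g(m)/2$ and $q(m)=r(m)\sqrt{\mathcal J(r(m))}$. Since $-r'/r\ge1$, (2) gives $\int_{n_1}^\infty q^2\,dm\le H_\sigma$.

For $n\in[n_1,M]$, Cauchy–Schwarz and (2) give
$$\int_{e^{-n}}^{e^{-n_1}}\dot\gamma\sqrt{\mathcal J(\gamma/2)}\,dt\le2\sqrt{H_\sigma\log(1/\gamma(e^{-n}))}\le C\sqrt{H_\sigma n}.$$
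For the other term of (1), use $\mathcal J(\gamma(e^{-m})/2)\le\mathcal J(r(m))$ and the monotonicity of $g$. We obtain
$$\Lambda(e^{-n})\le\Lambda(e^{-n_1})+C\sqrt{H_\sigma n}+\frac C{g(n)}\int_{n_1}^nq\,dm,\tag{3}$$
with $C$ independent of $g$ and $\sigma$. Hardy's inequality states that
$$\int_{n_1}^\infty\Big(\frac1n\int_{n_1}^nq\,dm\Big)^2dn\le4\int_{n_1}^\infty q^2\,dm .$$
Consequently, for each $n_0\in[n_1,M)$, some $n\in[n_0,M]$ satisfies
$$\frac{\Lambda(e^{-n})}n\le\frac{\Lambda(e^{-n_1})}{n_0}+C\sqrt{\frac{H_\sigma}{n_0}}+C\sqrt{\frac{H_\sigma}{\int_{n_0}^Mg^2\,dm}} .\tag{4}$$

In case (a), fix $K\ge1$ and take $g(m)=K/\sqrt m$, with $n_1$ large. Choose $\sigma=g(M)/2$ and $n_0=\sqrt M$. Then $H_\sigma\le C\log M$ and $\int_{n_0}^Mg^2\,dm=\frac12K^2\log M$. Letting $M\to\infty$ in (4) bounds the lower limit by $C/K$, and $K$ is arbitrary.

In case (b), we may assume that $\gamma(t)/t$ is nondecreasing near zero, since otherwise (a) holds. Take $g(m)=e^m\gamma(e^{-m})$ and $\sigma=0$. Then $H_0<\infty$ and $\int^\infty g^2\,dm=\infty$. Let $M\to\infty$ and then $n_0\to\infty$ in (4).

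For the last claim, take $g$ and $\sigma$ to be small positive constants, and apply Cauchy–Schwarz to the integral in (3). ∎

### A.3 Comparing a Run with a Marginal Solution

**Lemma A.4.** *(i) Let $X$ be a marginal solution with $X_0=x_0$. For every run, $\delta\in[t_0,\bar t]$ and $\eta>0$,*
$$\mathbb P\big(\|\hat X_{t_N}-X_{\bar t}\|>\eta\big)\le\mathcal E+\frac{1+\Lambda(\delta)}{\log\big(1+\eta/(\mathcal D+2\omega(\delta))\big)} .\tag{5}$$
*For two marginal solutions with the same starting point, the same bound holds with $\mathcal E=\mathcal D=0$ and any $\delta\in(0,\bar t]$.*

*(ii) Along any consistent sequence of runs, $(x_0,\hat X_{t_N})$ converges in law to $(X_0,X_{\bar t})$.*

*Proof.* Let $\pi_0=\mathrm{Law}(\hat X_{t_0})$ and $\pi_{k+1}=(F_k)_\#\rho(t_k)$. Using auxiliary randomness, let the run survive time $t_k$ with probability $\frac{d(\pi_k\wedge\rho(t_k))}{d\pi_k}(\hat X_{t_k})$. By induction, the surviving part of the law of $\hat X_{t_k}$ is at most $\pi_k$ before this test and at most $\rho(t_k)$ after it. The mass removed is at most $\mathrm{TV}(\pi_k,\rho(t_k))$. The event $\mathcal G$ of surviving all tests thus has probability at least $1-\mathcal E$.

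On $\mathcal G$, define $\tilde X_t=x_0$ for $t<t_0$, $\tilde X_t=\Phi_{t_k,t}(\hat X_{t_k})$ on $[t_k,t_{k+1})$, and $\tilde X_{\bar t}=\hat X_{t_N}$. For $t\ge t_0$, the law of $\tilde X_t$ on $\mathcal G$ is at most $\rho(t)$. The jumps of $\tilde X$ on $\mathcal G$ have expected total size at most $\mathcal D$.

The function $\ell(y)=\log(1+\|y\|/\epsilon)$ is $1/\epsilon$-Lipschitz. Along two solutions $Y,Y'$, the time derivative of $\ell(Y-Y')$ is at most $\|b(t,Y)-b(t,Y')\|/\|Y-Y'\|$. Use the first fact before time $\delta$ and at the jumps, and the second elsewhere. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\ell(\hat X_{t_N}-X_{\bar t})\big]\le\frac{\mathcal D+2\omega(\delta)}\epsilon+\Lambda(\delta).$$
Markov's inequality with $\epsilon=\mathcal D+2\omega(\delta)$ proves (5). For two marginal solutions, there are no tests and no jumps.

For (ii), fix $\delta$ and consider runs with $t_0\le\delta$. Since the law of $\tilde X_\delta$ on $\mathcal G$ is at most $\rho(\delta)$, we can instead choose a marginal solution with $X_\delta=\tilde X_\delta$ on $\mathcal G$. The expectation above is now at most $\mathcal D/\epsilon+\Lambda(\delta)$. Taking $\epsilon=\mathcal D+t_0$ shows that $\hat X_{t_N}-X_{\bar t}\to0$ in probability. Also $\mathbb E[\mathbf 1_{\mathcal G}\|x_0-X_0\|]\le\mathcal D+2\omega(\delta)$. Test against a bounded Lipschitz function and let $\delta\to0$. ∎

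## B Proofs of Theorems 3 and 4

Let $X,X'$ be marginal solutions that are conditionally independent given a common starting point. For small $\delta$, we have $2\omega(\delta)\le\delta^{\alpha/2}$. Lemmas A.3 and A.4(i) give $\mathbb P(\|X_{\bar t}-X'_{\bar t}\|>\eta)=0$ for every $\eta>0$. The conditional law of $X_{\bar t}$ given $X_0$ is therefore a point mass almost surely. This proves Theorem 3.

For a consistent sequence of runs, take the upper limit in (5) with $\delta$ fixed. Then let $\delta\to0$ along the sequence provided by Lemma A.3. This proves the first claim of Theorem 4.

For the second claim, choose $\delta\in[t_0,t_*]$ with $\gamma(\delta)=\varepsilon$. Then $\mathcal D+2\omega(\delta)\le C\varepsilon$, and Lemma A.3 gives $\Lambda(\delta)\le C\sqrt{\log(1/\varepsilon)}$. Apply (5) with $\eta=C\varepsilon\exp\big((1+\Lambda(\delta))/p\big)$. ∎

## C Proof of Theorem 5

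We work in $d=2$ until the last step. The hypotheses imply that $\gamma(t)/t$ decreases to zero as $t\downarrow0$. Put
$$T_j=2^{-j},\qquad r_j=\gamma(T_j),\qquad g_j=r_j/T_j,\qquad\theta_j=Ag_j .$$
The sequence $g_j$ is eventually nonincreasing and is square summable, so $g_j=O(j^{-1/2})$.

The constant $A$ is fixed in Section C.3 and depends only on $\alpha$. We use the indices $j>j_0$, where $j_0$ is chosen sufficiently large afterwards. No constant below depends on $j_0$.

### C.1 Construction of the Coupling

Following Ingham (1934), let $\kappa$ be the even probability density
$$\kappa(s)\propto\prod_{m\ge1}\Big(\frac{\sin a_ms}{a_ms}\Big)^2,\qquad a_m\propto m^{-3/2},\qquad\sum_ma_m=\frac1{12}.$$
Each factor is the characteristic function of a triangular law on $[-2a_m,2a_m]$. Hence the Fourier transform $\hat\kappa$ is nonnegative and supported in $[-\frac16,\frac16]$. For large $|s|$, at least $c|s|^{2/3}$ factors are below $1/4$. Thus $\kappa(s)\le Ce^{-\sqrt{|s|}}$, and $\hat\kappa$ is smooth.

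Let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Take independent uniform phases $\phi_j\in[0,2\pi)$, and set
$$\xi_j=\frac{e_j}{T_j}+\frac{e_{j+1}}{r_j},\qquad\vartheta_j(x)=\xi_j\cdot x+\phi_j .$$
Write $i\equiv j$ for equal parity, and define
$$Z_j=\sum_{j_0<i\le j,\ i\equiv j}\theta_ie^{\mathrm i\vartheta_i},\qquad Z_j^*=\max_{j_0<i\le j,\ i\equiv j}|Z_i| .$$
Let $\Psi$ equal $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$, and be linear in between. The cutoff for the $j$-th wave is
$$\chi_j(x)=\int\kappa(s)\,\Psi\big(Z_j^*(x-sT_je_j)\big)\,ds .$$
For $l\in\{1,2\}$, put
$$f_l(x,s)=1+\sum_{j>j_0,\ j\equiv l}\theta_j\chi_j(x)\cos\big(\vartheta_j(x)+\tfrac32s\big).$$

**Lemma C.1.** *All partial sums of $f_l$ lie in $[\frac12,\frac32]$. For almost every choice of phases, the series converges for almost every $x$ and all $s$.*

*Proof.* Along one parity, the weights $\Psi(Z_j^*(x))$ are nonincreasing, and they vanish once $|Z_j(x)|\ge\frac14$. Summation by parts therefore bounds the partial sums of $\sum\theta_j\Psi(Z_j^*)e^{\mathrm i\vartheta_j}$ by $\frac14$.

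For fixed $x$, the terms $\theta_je^{\mathrm i\vartheta_j(x)}$ are independent and centered, with summable variances. Their series converges almost surely, and Abel's test gives the same for the weighted series.

In the direction $e_j$, the function $Z_j^*$ has Lipschitz constant at most $\sum_{j_0<i\le j}\theta_i/T_i$. It follows that
$$\sum_j\theta_j|\chi_j-\Psi(Z_j^*)|\le C\sum_{j_0<i\le j}2^{i-j}\theta_i\theta_j\le2C\sum_{j>j_0}\theta_j^2\le\frac14 .$$
This proves the bound, and Fubini's theorem gives the convergence statement. ∎

**Lemma C.2.** *If $t\ge0$ and $t\notin(T_j,2T_j)$, then for all $y$ and $m\in\{0,1\}$,*
$$\int s^m\kappa(s)\,\chi_j(y-tse_j)\cos\big(\vartheta_j(y-tse_j)+\tfrac32s\big)\,ds=0 .$$

*Proof.* Put $\tau=t/T_j$. The cosine has frequency $\frac32-\tau$ in $s$. By the definition of $\chi_j$, the bounded function $s\mapsto\chi_j(y-tse_j)$ has spectrum in $[-\tau/6,\tau/6]$. Its product with $s^m\kappa(s)$ has a continuous Fourier transform supported in $[-\frac{1+\tau}6,\frac{1+\tau}6]$. Finally, $|\frac32-\tau|\ge\frac{1+\tau}6$ for $\tau\notin(1,2)$. ∎

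Let $\rho_0$ be a smooth compactly supported density equal to a constant $\rho_*>0$ on $[-3,3]^2$. Draw $x_0\sim\rho_0$, then draw $(l,s)$ with density $\frac12\kappa(s)f_l(x_0,s)$, and set
$$x_1=x_0+se_l .$$
The density is positive by Lemma C.1 and has mass one by Lemma C.2 at $t=0$.

The conditional law of $V=se_l$ is at most $\frac32$ times a fixed law with all moments finite. This gives the moment and information bounds, and $\rho_1\le\frac32\sup\rho_0$. Given $(V,z)$, the variable $x_0$ has a density and $x_t$ is its translate by $tV+\gamma z$. Continuity of translation in $L^1$ gives $\mathrm{TV}(\rho(t),\rho_0)\to0$. Part 1 follows.

### C.2 The Velocity Field

With $w=y-tse_l-\gamma z$, the density and flux are
$$(\rho,\rho b)(t,y)=\frac12\sum_{l=1}^2\mathbb E_z\int(1,\ se_l+\dot\gamma z)\,\rho_0(w)f_l(w,s)\kappa(s)\,ds .\tag{6}$$
Let $t=\tau T_j$ with $\tau\in[1,2]$, and let $y\in[-2,2]^2$. Replacing $\rho_0(w)$ by $\rho_*$ affects only the region $|s|+\|z\|\ge1/t$, and changes (6) by $O(e^{-c/\sqrt t})$. After this replacement, bounded convergence and Lemma C.2 remove every wave except the $j$-th. At $t=T_j$ they remove all waves, so
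$$\rho(T_j,\cdot)\ge\rho_*/2\quad\text{on }[-2,2]^2 .\tag{7}$$

If we also replace $\chi_j$ by $1$, the integrals are explicit. Put $k(\tau)=\hat\kappa(\frac32-\tau)$ and $E_j=e^{-\gamma(t)^2\|\xi_j\|^2/2}$. The ratio of flux to density becomes the *model field*
$$\bar b(t,y)=\frac{\frac12\theta_jE_j\,\big[-k'(\tau)e_j+\gamma\dot\gamma\,k(\tau)\xi_j\big]\sin\vartheta_j(y)}{1+\frac12\theta_jE_j\,k(\tau)\cos\vartheta_j(y)} .\tag{8}$$
The denominator is at least $\frac12$. We have $\|\xi_j\|\le2/r_j$ and $\gamma\dot\gamma\|\xi_j\|=O(g_j)$, so
$$\|\bar b(t,y)\|\le C_A\gamma(t)/t,\qquad\|\nabla\bar b(t,y)\|\le C_A/t .\tag{9}$$

Call $x\in[-1,1]^2$ *good* if $Z_j^*(x)\le\frac1{16}$ for all $j$. By Kolmogorov's maximal inequality, each fixed $x$ is good with probability at least $1-256\sum_{j>j_0}\theta_j^2\ge\frac34$.

**Lemma C.3.** *If $x$ is good, $t\le T_{j_0}$ and $\|y-x\|\le t/2$, then*
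$$\|b(t,y)-\bar b(t,y)\|\le Ce^{-c\log^2(1/t)} .$$

*Proof.* Let $t\in[T_j,2T_j]$ and put $i=j-\lceil5\log_2j\rceil$. Move from $x$ to any point of the ball $B(x,j^4T_j)$. The waves with index at most $i$ have total Lipschitz constant at most $4A/T_i$, so they change each partial sum by at most $4A/j$. The waves with index in $(i,j]$ change it by $O(Aj^{-1/2}\log j)$. Hence $Z_j^*\le\frac18$, and $\Psi(Z_j^*)=1$, on this ball.

Let $s'$ be the integration variable in $\chi_j$. Replacing $\chi_j(w)$ by $1$ in (6) then affects only the region $1+2|s|+2\|z\|+|s'|>j^4$. The tails of $\kappa$ and of the Gaussian bound the error by $Ce^{-cj^2}$. Dividing the flux by the density proves the lemma. ∎

### C.3 Separation in the Model Flow

Assumption 2 gives $E_j\to e^{-\tau^{2\alpha}/2}$ uniformly for $\tau\in[1,2]$. By (8), the rescaled velocity is
$$\frac{T_j}{r_j}\bar b=-\frac A2e^{-\tau^{2\alpha}/2}k'(\tau)\sin\vartheta_j\ e_j+o(1).$$
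The remainder is a deterministic function of $(\tau,\vartheta_j)$. It tends to zero uniformly, together with its derivative in $\vartheta_j$.

Since $r_j\xi_j=e_{j+1}+g_je_j$, the equation for the phase along a trajectory has a right-hand side that tends to zero in the same sense. The model flow from $T_j$ to $2T_j$ is therefore
$$y\mapsto y+r_jD_j(\vartheta_j(y)),\qquad\|D_j-S\sin(\cdot)\,e_j\|_{C^1}\to0,\tag{10}$$
for deterministic periodic functions $D_j$. Here, integrating by parts,
$$S=-\frac A2\int_1^2e^{-\tau^{2\alpha}/2}k'(\tau)\,d\tau=-\frac A2\int_1^2\alpha\tau^{2\alpha-1}e^{-\tau^{2\alpha}/2}k(\tau)\,d\tau .$$
Because $k\ge0$ and $k(\frac32)=1$, we have $|S|=c_\alpha A$ with $c_\alpha>0$.

**Lemma C.4.** *There are $A$ and $c_1>0$, depending only on $\alpha$, such that the following holds for large $j_0$. Let $n>j_0$ with $n\equiv j_0$, and start two model trajectories at time $T_n$ from $x$ and $x+r_ne_1$. With probability at least $\frac34$, their distance at time $T_{j_0}$ is at least $c_1r_{j_0}$.*

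*Proof.* Put $p=\frac14$ and assume $|S|\ge1$. For a uniform phase $\phi$ and real $a,a'$,
$$\mathbb E|a+a'\cos\phi|^{-p}\le C\max(|a|,|a'|)^{-p}.\tag{11}$$
This is immediate if $|a|\ge2|a'|$. Otherwise it follows from the fact that $\cos\phi$ falls in any interval of length $\epsilon$ with probability $O(\sqrt\epsilon)$.

Let $\Delta_j$ be the separation at time $T_j$. The trajectories up to time $T_{j+1}$ depend only on the phases with index above $j+1$. Condition on these phases and write $\Delta_{j+1}=ue_{j+1}+ve_j$. Applying (10) twice gives
$$\Delta_{j-1}=u'e_{j+1}+v'e_j+o(1)\|\Delta_{j+1}\|,$$
$$u'=u+2Sr_{j+1}\sin\Big(\frac v{2r_{j+1}}\Big)\cos\phi',\qquad v'=v+2Sr_j\sin\Big(\frac{u'}{2r_j}\Big)\cos\phi'' .$$
The phases $\phi'$ and $\phi''$ are $\phi_{j+1}$ and $\phi_j$, each shifted by a function of the phases that acted earlier. They are therefore independent and uniform.

Each of the two shears reduces the separation by a factor of at most $1+|S|$. For large $j_0$, the remainder can thus be absorbed, and $\|\Delta_{j-1}\|\ge\frac12\|(u',v')\|$.

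Average first over $\phi''$. If $|u'|\ge r_j$, the separation is at least $r_j/2$. Otherwise the coefficient of $\cos\phi''$ has size at least $|Su'|/2$. By (11),
$$\mathbb E_{\phi''}\|\Delta_{j-1}\|^{-p}\le Cr_j^{-p}+C\max(|v|,|Su'|)^{-p}.$$
Now average over $\phi'$, distinguishing $|v|\ge r_{j+1}$ from $|v|<r_{j+1}$ in the same way. This gives
$$\mathbb E_{\phi',\phi''}\|\Delta_{j-1}\|^{-p}\le Cr_{j+1}^{-p}+C|S|^{-p}\|\Delta_{j+1}\|^{-p},$$
with an absolute constant $C$.

Since $r_{j-1}/r_{j+1}\to4^\alpha$, the numbers $W_j=\mathbb E(r_j/\|\Delta_j\|)^p$ satisfy
$$W_{j-1}\le C_\alpha\big(1+|S|^{-p}W_{j+1}\big),\qquad W_n=1,$$
for some $C_\alpha\ge1$. Fix $A$ so that $C_\alpha|S|^{-p}\le\frac12$. Then $W_{j_0}\le2C_\alpha$, and Markov's inequality finishes the proof. ∎

### C.4 Conclusion of the Proof

Let $x$ be good, and start a true trajectory $Y$ and a model trajectory $\bar Y$ at time $T_n$ from the same point of $\{x,x+r_ne_1\}$. By (9) and the monotonicity of $\gamma(t)/t$,
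$$\|\bar Y_t-x\|\le(C_A+1)\gamma(t)\le t/4 .$$
While $\|Y_t-x\|\le t/2$, Lemma C.3, (9) and Grönwall's inequality give
$$\|Y_t-\bar Y_t\|\le C\int_0^t(t/s)^{C_A}e^{-c\log^2(1/s)}\,ds=o(\gamma(t)),$$
uniformly in $n$. For large $j_0$, this is below $\min(t/5,\,c_1\gamma(t)/4)$ for all $t\le T_{j_0}$. The condition on $Y$ therefore persists up to time $T_{j_0}$.

Write $\Phi_n=\Phi_{T_n,T_{j_0}}$. By Lemma C.4 and the probability of being good, every $x\in[-1,1]^2$ and every $n>j_0$ with $n\equiv j_0$ satisfy
$$\mathbb P_\phi\big(\|\Phi_n(x+r_ne_1)-\Phi_n(x)\|\ge c_1r_{j_0}/2\big)\ge\tfrac12 .\tag{12}$$

Now fix phases for which the ODE defines a transport map, so that $\Phi_n(X_{T_n})=\mathcal T_{T_{j_0}}(X_0)$. Given $\epsilon>0$, choose a uniformly continuous $\psi$ with $\mathbb P(\|\mathcal T_{T_{j_0}}(X_0)-\psi(X_0)\|>\epsilon)<\epsilon$. Since $X_{T_n}\to X_0$, for large $n$,
$$\mathbb P\big(\|\Phi_n(X_{T_n})-\psi(X_{T_n})\|>2\epsilon\big)\le2\epsilon .$$
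By (7), $\|\Phi_n-\psi\|\le2\epsilon$ on $[-2,2]^2$ outside a set of area $4\epsilon/\rho_*$. It follows that $\Phi_n(\cdot+r_ne_1)-\Phi_n\to0$ in measure on $[-1,1]^2$.

If this held for almost every choice of phases, Fubini's theorem and bounded convergence would contradict (12). Some choice of phases therefore gives a coupling whose ODE does not define a transport map. This proves part 2 for $d=2$.

For $d>2$, append independent coordinates with a smooth compactly supported density and zero displacement. Part 1 is unaffected. The marginal solution splits into two independent processes, so its first two coordinates are still not a function of $X_0$.

Finally, the outputs of runs with $\hat X_{t_0}=x_0$ are functions of $x_0$. If they converged in probability along a consistent sequence, the limit would also be a function $\mathcal T(x_0)$. By Lemma A.4(ii), the pair $(X_0,X_{\bar t})$ would have the law of $(x_0,\mathcal T(x_0))$, contradicting part 2. This proves part 3. ∎
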